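# A maximal inequality for sums of sample covariances of associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

For associated random variables with finite variances we prove a maximal inequality for sums of lagged products. The maximum is over the number of lags and the sample size, and the bound is a universal multiple of the variance of the sum of the variables. For a strictly stationary associated sequence with summable covariances we deduce that the sums of the sample covariances converge uniformly in the number $m$ of lags, with no decay rate and no higher moment. The convergence holds in mean for $m\le M_n=o(n)$, and almost surely for $m\le n/(\log n)^\beta$ with $\beta>0$. If $\beta>4$ the corresponding spectral estimators converge almost surely, uniformly in the frequency as well. Within these ranges the number of lags may be chosen from the data in any way, provided it tends to infinity. As an application, the covariance function of the limit empirical process is estimated in $L^2$ whenever its trace is finite.

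## 1 Introduction

Let $X_n$, $n\ge1$, be a strictly stationary sequence with uniform marginals on $[0,1]$ and empirical process

$$Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\left(I_{[0,t]}(X_i)-t\right).$$

Suppose the sequence is associated in the sense of Esary, Proschan, Walkup [8]: any two coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have nonnegative covariance whenever it exists. If the covariances decrease fast enough, $Z_n$ converges to a centered gaussian process $Z$ with covariance function

$$\Gamma(s,t)=\varphi_0(s,t)+\sum_{k=1}^\infty\left(\varphi_k(s,t)+\varphi_k(t,s)\right),\qquad \varphi_k(s,t)=\mathrm{Cov}\left(I_{[0,s]}(X_1),I_{[0,t]}(X_{k+1})\right).\tag{1}$$

In $\mathrm D[0,1]$ this is due to Yu [25]. Louhichi [16] reduced the assumption to $\mathrm{Cov}(X_1,X_n)=O(n^{-r})$ with $r>4$. For statistics of Cramér-von Mises type, convergence in $L^2[0,1]$ is enough. It was studied by Oliveira, Suquet [22], and Morel, Suquet [17] obtained it under the sole condition

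$$\int_0^1\Gamma(t,t)\,dt<\infty.\tag{2}$$

To use these results one must estimate $\Gamma$. Henriques, Oliveira [10] took the first step, proving strong consistency and asymptotic normality for a histogram estimator of $\varphi_k$ with $k$ fixed. In [11], [12], [13] they estimated the series by adding a deterministic number of terms, under assumptions on the decay of the covariances. For the limit variance of an associated sequence, Peligrad, Suresh [23] gave consistent block estimators with deterministic block length (see also Bulinski, Shashkin [4]).

In practice the number of terms is chosen by looking at the data. Under other forms of dependence, Andrews [1] and de Jong, Davidson [5] allow a random bandwidth, but require it to be of the order of a deterministic sequence. The results of Liu, Wu [14] on spectral densities and of Xiao, Wu [24] on banded covariance matrices use deterministic bandwidths, the latter with more than four moments. These results do not cover a rule such as that of Geyer [9], which stops when the estimated terms cease to be positive (see Berg, Song [2] for a discussion).

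We control all the truncation points at once. The basic result, Theorem 1, implies that centered, square integrable, associated variables satisfy

$$\mathrm E\max_{l\le n,\ m<n}\Big|\sum_{\substack{1\le i\le j\le l\\ j-i\le m}}Y_iY_j\Big|\le C\,\mathrm{Var}(Y_1+\dots+Y_n)\tag{3}$$

with an absolute constant $C$. Stationarity is not needed. Up to the constant, the case $m=n-1$ is the maximal inequality of Newman, Wright [21]. That case already fails for pairwise independent variables (Narayanan [18]), so (3) does not follow from the two dimensional distributions alone.

With $F_n$ the empirical distribution function, put

$$\widehat\varphi_{k,n}(s,t)=\frac1n\sum_{i=1}^{n-k}\left(I_{[0,s]}(X_i)-F_n(s)\right)\left(I_{[0,t]}(X_{i+k})-F_n(t)\right).\tag{4}$$

This is a centered form of the estimator in [10]. Without the centering, a sum of $m$ terms would carry an error of order $m/\sqrt n$. Let $\Gamma_m$ be the series (1) stopped at $k=m$, and let $\widehat\Gamma_{n,m}$ be the same sum formed with (4). Assuming only that $\Gamma(s,s)$ and $\Gamma(t,t)$ are finite, we prove that

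$$\max_{m\le M_n}\left|\widehat\Gamma_{n,m}(s,t)-\Gamma_m(s,t)\right|\longrightarrow0$$

- in mean, if $M_n=o(n)$, a range that cannot be enlarged (Theorem 2);
- almost surely, if $M_n=n/(\log n)^\beta$ with $\beta>0$ (Theorem 3).

For $\beta>4$, Theorem 3 is also uniform in the frequency of the corresponding Fourier sums. Both theorems hold for arbitrary square integrable monotone functions with summable covariances. Theorem 4 treats the rule that stops at the first nonpositive term, and Theorem 5 gives convergence in $L^2([0,1]^2)$ under (2). We do not treat the supremum over $(s,t)$, and we do not claim that the logarithmic factors are optimal.

The proof combines two facts. First, under association the variance of a Lipschitz function is controlled by the variance of the sum, as in Newman [20]. A halving argument, akin to that of Dekking, Host [6], then bounds the maximum of $K$ such functions at a cost of only $\log K$. Second, a sum of lagged products becomes a Lipschitz function if the partial sums are reflected between two barriers. This reflection is the classical one underlying the truncated variation (see Łochowski [15]).

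Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 A maximal inequality

In this section $Y_1,\dots,Y_n$ are associated and square integrable, not necessarily stationary. Put $S_i=\sum_{j\le i}(Y_j-\mathrm EY_j)$ and fix $v>0$ with $\mathrm{Var}(S_n)\le v^2$.

We call a random variable *$c$-Lipschitz* if it equals $\phi(Y_1,\dots,Y_n)$, where $|\phi(y)-\phi(y')|\le c\|y-y'\|_1$ and $\|y\|_1=\sum|y_i|$. Finite maxima and absolute values preserve this property. We call a vector $U=(U_1,\dots,U_n)$ *admissible* if each $U_i$ is a centered 1-Lipschitz function of $Y_i$ alone. Finally, put

$$Q_{l,m}(y,y')=\sum_{\substack{1\le i\le j\le l\\ j-i\le m}}y_iy'_j,\qquad 1\le l\le n,\quad m\ge0 .$$

**Lemma 1** *Let $F,F_1,\dots,F_K$ be 1-Lipschitz.*

*(i) $\mathrm{Var}(F)\le v^2$. If $F$ depends only on $Y_1,\dots,Y_{i-1}$ and $U$ is admissible, then $\mathrm{Cov}(F,U_i)\le\mathrm{Cov}(S_{i-1},Y_i)$.*

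*(ii) If $F\ge0$, $x\ge2\mathrm EF$ and $d\in\{1,2\}$, then $\mathrm E\left(F^dI_{\{F>x\}}\right)\le8^d\,\mathrm E(|S_n|-x/8)_+^d$.*

*(iii) $\mathrm E\max_jF_j\le\max_j\mathrm EF_j+v\lceil\log_2K\rceil$.*

Proof: The variables $G_\pm=\frac12\left(S_n\pm(F-\mathrm EF)\right)$ are centered nondecreasing functions of the $Y_i$. Hence

$$\mathrm{Var}(S_n)-\mathrm{Var}(F)=4\,\mathrm{Cov}(G_+,G_-)\ge0 .$$

For the second part of (i), add the two inequalities $\mathrm{Cov}(S_{i-1}\pm F,Y_i\mp U_i)\ge0$.

For (ii), let $\psi(y)=(|y|-x/8)_+^d$, with right derivative $\psi'$. By convexity, $\psi(S_n)\ge\psi(G_\pm)+\psi'(G_\pm)G_\mp$, and the last term has nonnegative mean by association. Since $\psi$ is even and convex,

$$\mathrm E\,\psi\left(\frac{F-\mathrm EF}2\right)\le\frac{\mathrm E\psi(G_+)+\mathrm E\psi(G_-)}2\le\mathrm E\psi(S_n).$$

On $\{F>x\}$ we have $(F-\mathrm EF)/2-x/8\ge F/8$, which gives (ii).

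For (iii), part (i) gives

$$\mathrm E\max(F_1,F_2)\le\max(\mathrm EF_1,\mathrm EF_2)+\tfrac12\mathrm E\left|(F_1-\mathrm EF_1)-(F_2-\mathrm EF_2)\right|\le\max(\mathrm EF_1,\mathrm EF_2)+v .$$

The maximum is again 1-Lipschitz, so (iii) follows by repeatedly halving the family. ■

Fix an integer $w\ge1$ and cut $\{1,\dots,n\}$ into consecutive blocks $B_1,B_2,\dots$ of length $w$, the last possibly shorter. Let $[y]$ be the maximum of $|\sum_{i\in I}y_i|$ over the intervals $I$ of length at most $w$. Summing first in one index or in the other gives

$$|Q_{l,m}(y,y')|\le\min\left(\|y\|_1[y'],\ [y]\,\|y'\|_1\right),\qquad m<w.\tag{5}$$

For $\lambda>0$ let $\pi_\lambda$ be the projection of $\mathbb R$ onto $[-\lambda,\lambda]$. Given $y\in\mathbb R^n$, define

$$z_i=\pi_\lambda(z_{i-1}+y_i),\qquad (R_\lambda y)_i=z_i-z_{i-1},\qquad L_\lambda y=y-R_\lambda y,$$

where $z_{i-1}$ is read as $0$ whenever $i$ starts a block. Thus $R_\lambda y$ consists of the steps of a walk reflected at $\pm\lambda$, and $L_\lambda y$ of the amounts lost at the barriers.

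**Lemma 2** *For all $y,y'$ and every admissible $U$,*

$$[R_\lambda y]\le3\lambda,\qquad\|L_\lambda y-L_\lambda y'\|_1\le\|y-y'\|_1,\qquad\mathrm E\|L_\lambda U\|_1\le\frac{v^2}{2\lambda}.$$

Proof: An interval of length at most $w$ meets at most two blocks. These contribute at most $2\lambda$ and $\lambda$, which proves the first bound.

Both $\pi_\lambda(x)$ and $x-\pi_\lambda(x)$ are nondecreasing in $x$, so

$$|z_i-z_i'|+|(L_\lambda y)_i-(L_\lambda y')_i|\le|z_{i-1}-z'_{i-1}|+|y_i-y_i'|.$$

Summing gives the second bound. It also shows that $z_i$ is a 1-Lipschitz function of $y_1,\dots,y_i$.

If $(L_\lambda y)_i\ne0$, then $z_i$ has the same sign and $|z_i|=\lambda$. Therefore $(z_{i-1}+y_i)^2\ge z_i^2+2\lambda|(L_\lambda y)_i|$, and summing gives

$$2\lambda\|L_\lambda y\|_1\le\sum_i\left(y_i^2+2z_{i-1}y_i\right).$$

For $y=U$, Lemma 1(i) bounds the mean of the right side by $\sum_i\left(\mathrm{Var}(Y_i)+2\mathrm{Cov}(S_{i-1},Y_i)\right)\le v^2$. ■

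Now fix $K$ pairs $(U,U')$ of admissible vectors and put

$$D_\lambda=\max_{(U,U')}\ \max_{l\le n,\ m<w}\left|Q_{l,m}(R_\lambda U,R_\lambda U')-\mathrm EQ_{l,m}(R_\lambda U,R_\lambda U')\right|.$$

**Lemma 3** *For $0<\lambda\le v$, the variable $D_\lambda$ is $12\lambda$-Lipschitz and $\mathrm ED_\lambda\le C\lambda v\log(2Kv/\lambda)$.*

Proof: By Lemma 2, the map $R_\lambda$ has Lipschitz constant at most 2 for $\|\cdot\|_1$. Together with (5) and $[R_\lambda y]\le3\lambda$, this proves the first claim. By Lemma 1(iii) it suffices to prove the second claim for $K=1$, and by scaling we may take $v=1$. We proceed in 3 steps, writing $Q$ for $Q_{l,m}$.

*Step 1:* As $\mu\to0$, $R_\mu y\to0$ uniformly in $y$. Hence $Q(R_\lambda U,R_\lambda U')$ is the sum, over $\mu=\lambda,\lambda/2,\lambda/4,\dots$, of

$$Q(R_\mu U-R_{\mu/2}U,\,R_\mu U')+Q(R_{\mu/2}U,\,R_\mu U'-R_{\mu/2}U').$$

We show that each of these two terms, once centered, has expected maximum modulus at most $C\mu\log(2/\mu)$. Summing over $\mu$ then proves the lemma. We treat the first term; the second is handled by exchanging the roles of the two arguments.

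*Step 2:* Put

$$a=R_\mu U-R_{\mu/2}U=L_{\mu/2}U-L_\mu U,\qquad a'=R_\mu U'-R_{\mu^2/2}U'=L_{\mu^2/2}U'-L_\mu U'.$$

For $\rho\le1$, Lemmas 1(i) and 2 give $\left(\mathrm E\|L_\rho U\|_1^2\right)^{1/2}\le2/\rho$, and likewise for $U'$. Consequently

$$\mathrm E\|a\|_1\le C\mu^{-1},\qquad\mathrm E\left(\|a\|_1\|a'\|_1\right)\le C\mu^{-3}.$$

By (5), $|Q(a,R_\mu U')-Q(a,a')|\le\frac32\mu^2\|a\|_1$ for all $l,m$, and this bound has mean at most $C\mu$. So it remains to consider

$$F_{l,m}=Q_{l,m}(a,a')-\mathrm EQ_{l,m}(a,a').$$

Each of $a,a'$ is a difference of two contractions, and $[a],[a']\le6\mu$. By (5), every $F_{l,m}$ is $24\mu$-Lipschitz.

*Step 3:* Give each pair $i\le j$ the weight $\mathrm E|a_ia'_j|$. The total weight is at most $C\mu^{-3}$. Let $p(m)$ be the weight of $\{j-i\le m\}$ and $q(l)$ the weight of $\{j\le l\}$. Group the indices $(l,m)$ according to the values of $\lfloor q(l)/\mu\rfloor$ and $\lfloor p(m)/\mu\rfloor$. This produces at most $C\mu^{-8}$ deterministic rectangles.

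On such a rectangle $[l_0,l_1]\times[m_0,m_1]$, the difference $|Q_{l,m}(a,a')-Q_{l_0,m_0}(a,a')|$ is at most the sum of $|a_ia'_j|$ over the pairs with $l_0<j\le l_1$ or $m_0<j-i\le m_1$. That sum has mean at most $2\mu$. Also $\mathrm E|F_{l_0,m_0}|\le24\mu$ by Lemma 1(i).

So the maximum of $|F_{l,m}|$ over one rectangle is $24\mu$-Lipschitz, with mean at most $28\mu$. Applying Lemma 1(iii) to these maxima gives $\mathrm E\max_{l,m}|F_{l,m}|\le C\mu\log(2/\mu)$. ■

We next estimate the effect of the reflection. Let $A_n(U)$ be the maximum of $|\sum_{i\in I}U_i|$ over all intervals $I\subset\{1,\dots,n\}$. It is 1-Lipschitz. Lemma 2 with a single block and $\lambda=v$, followed by Lemma 1(i), gives

$$\mathrm EA_n(U)\le4v,\qquad \mathrm EA_n(U)^2\le17v^2.\tag{6}$$

Put $\ell_b(U)=\sum_{i\in B_b}|(L_\lambda U)_i|$. Let $\xi_b$ be the largest of the numbers $\ell_b(U)$ and $|\sum_{i\in I}U_i|$, where $U$ runs over the $2K$ given vectors and $I$ over the subintervals of $B_b$. Put

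$$\zeta_b=\xi_b^2I_{\{\xi_b>\lambda\}}.$$

The variable $\xi_b$ is a 1-Lipschitz function of the variables in $B_b$. Suppose $\mathrm{Var}(\sum_{i\in B_b}Y_i)\le v_b^2$, where $0<v_b\le\lambda$. Applying (6) and Lemmas 1 and 2 to this block gives

$$\left(\mathrm E\xi_b^2\right)^{1/2}\le Cv_b\log(2K).\tag{7}$$

For $m<w$, the form $Q_{l,m}$ only links equal or adjacent blocks. Expanding it bilinearly and using (5), we obtain

$$|Q_{l,m}(U,U')-Q_{l,m}(R_\lambda U,R_\lambda U')|\le2\Big(\sum_b\ell_b(U)^2\Big)^{1/2}\Big(\sum_b\ell_b(U')^2\Big)^{1/2}+3\lambda\sum_b\left(\ell_b(U)+\ell_b(U')\right),\tag{8}$$

with sums over $b\le\lceil l/w\rceil$. If $\xi_b\le\lambda$, nothing is lost at the barriers in $B_b$. Hence $\ell_b^2\le\zeta_b$ and $\lambda\ell_b\le\zeta_b$. For all the pairs, all $l\le n$ and all $m<w$, it follows that

$$|Q_{l,m}(U,U')-\mathrm EQ_{l,m}(U,U')|\le D_\lambda+8\sum_{b\le\lceil l/w\rceil}\left(\zeta_b+\mathrm E\zeta_b\right).\tag{9}$$

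**Theorem 1** *If $Y_1,\dots,Y_n$ are associated and square integrable then, for any $K$ pairs of admissible vectors,*

$$\mathrm E\max_{(U,U')}\ \max_{l\le n,\ m<n}|Q_{l,m}(U,U')|\le C\log^2(2K)\,\mathrm{Var}(Y_1+\dots+Y_n).$$

Proof: If $\mathrm{Var}(S_n)=0$, all the variables are constant. Otherwise take $v^2=\mathrm{Var}(S_n)$, $w=n$ and $\lambda=v$ in (9), and apply Lemma 3 and (7). It remains to note that $|\mathrm EQ_{l,m}(U,U')|\le v^2$, by Lemma 1(i). ■

## 3 Convergence of the estimator

In this section $X_n$, $n\ge1$, is strictly stationary and associated, with an arbitrary marginal distribution. Let $f$ and $g$ be both nondecreasing or both nonincreasing, with $f(X_1)$ and $g(X_1)$ square integrable. The only further assumption is Newman's condition

$$\sigma_h^2=\mathrm{Var}(h(X_1))+2\sum_{k=1}^\infty\mathrm{Cov}\left(h(X_1),h(X_{k+1})\right)<\infty,\qquad h=f,g.\tag{10}$$

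Put $\gamma_k=\mathrm{Cov}(f(X_1),g(X_{k+1}))$. These numbers are nonnegative. The Cauchy-Schwarz inequality for the partial sums shows that $\sum_{k\ge0}\gamma_k\le\sigma_f\sigma_g$. With $\bar f_n,\bar g_n$ the sample means, define

$$\widehat\gamma_{k,n}=\frac1n\sum_{i=1}^{n-k}\left(f(X_i)-\bar f_n\right)\left(g(X_{i+k})-\bar g_n\right),$$

$$\Delta_n(M,\theta)=\max_{m\le M}\Big|\sum_{k=0}^m(\widehat\gamma_{k,n}-\gamma_k)e^{\mathrm ik\theta}\Big|.$$

The choice $f=I_{(-\infty,s]}$, $g=I_{(-\infty,t]}$ gives the estimator (4). The choice $f(x)=g(x)=x$ gives the usual sample covariances.

In the proofs we discard the trivial case $\sigma_f\sigma_g=0$, and we take $f,g$ nondecreasing with $\sigma_f=\sigma_g=1/2$. Then $Y_i=f(X_i)+g(X_i)$ is stationary and associated, with $\mathrm{Var}(S_n)\le n$. The increments of $f$ and $g$ are bounded in modulus by those of $f+g$, so both are 1-Lipschitz functions of $f+g$. Hence

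$$U_i=f(X_i)-\mathrm Ef(X_i),\qquad U'_i=g(X_i)-\mathrm Eg(X_i)$$

are admissible.

Let $\widetilde\gamma_{k,n}=n^{-1}\sum_{i\le n-k}U_iU'_{i+k}$, so that $\sum_{k\le m}\widetilde\gamma_{k,n}=Q_{n,m}(U,U')/n$. Expanding the product in $\widehat\gamma_{k,n}$ gives, for $w\le n$,

$$\sum_{k<w}\left|(\widehat\gamma_{k,n}-\gamma_k)-(\widetilde\gamma_{k,n}-\mathrm E\widetilde\gamma_{k,n})\right|\le\frac{3w}{n^2}A_n(U)A_n(U')+r_n,\tag{11}$$

where $r_n=\sum_k\min(k/n,1)\gamma_k\to0$.

By the Central Limit Theorem of Newman [19], $S_n/\sqrt n$ converges in distribution to a gaussian variable with variance $\lim\mathrm{Var}(S_n)/n$. So the sequence $S_n^2/n$ is uniformly integrable, and

$$\eta(x)=\sup_{w\ge1}\mathrm E\left(\frac{|S_w|}{\sqrt w}-\frac x8\right)_+^2\longrightarrow0\qquad\text{as }x\to\infty .$$

**Theorem 2** *If (10) holds and $M_n=o(n)$, then $\lim_{n\to\infty}\mathrm E\Delta_n(M_n,0)=0$.*

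Proof: Let $w=\lfloor M_n\rfloor+1\le n$, and let $N\le2n$ be the least multiple of $w$ not smaller than $n$. Apply Section 2 to $Y_1,\dots,Y_N$ with $K=1$, $v=\sqrt N$ and $\lambda=x\sqrt w$.

By (7), $\lambda\ge2\mathrm E\xi_b$ as soon as $x$ exceeds an absolute constant $x_0\ge1$. Lemma 1(ii), applied to one block, then gives $\mathrm E\zeta_b\le64w\eta(x)$. From (6), (9), (11) and Lemma 3 we get, for $x_0\le x\le\sqrt{n/w}$,

$$\mathrm E\Delta_n(M_n,0)\le C\left(x\sqrt{\frac wn}\,\log\frac{2n}w+\eta(x)\right)+r_n .\tag{12}$$

Taking $x=(n/w)^{1/4}$ completes the proof. ■

Almost sure convergence requires summable error terms, although (10) supplies no rate. The next lemma provides them. It is a quantitative form of the convex comparison with independent summands (see Denuit, Dhaene, Ribas [7]).

**Lemma 4** *There is a finite measure $\nu$ on $\mathbb R$ with the following property. Let $q\ge1$ be an integer, $n$ a power of 2, and $F\ge0$ a 1-Lipschitz function of $Y_1,\dots,Y_n$. For positive $x\ge2\mathrm EF$,*

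$$\mathrm P(F>x)\le C_q\,\frac n{x^2}\left(a_q(x)+\Big(\frac n{x^2}\Big)^q\right),\qquad a_q(x)=\nu\left\{z:4^{-q-3}x<|z|\le x\right\},$$

*where $C_q$ depends only on $q$.*

Proof: Put $T(x)=x^{-1}\mathrm E(|S_n|-x)_+$, and note that $T(x)\le n/x^2$. By Lemma 1(ii), $\mathrm P(F>x)\le T(x/8)$, so it suffices to estimate $T$.

We pass from $S_n$ to $0$ through sums of independent variables, each distributed as some $S_l$ with $l$ a power of 2. There are two kinds of move.

- A summand distributed as $S_{2l}=S_l+(S_{2l}-S_l)$ is replaced by two independent copies of $S_l$. For each $l<n$ this is done $n/(2l)$ times.
- A summand distributed as $S_1$ is deleted. This is done $n$ times.

Let $\psi$ be convex with Lipschitz derivative, and let $W$ be the sum of the summands untouched by a given move. That move decreases the mean of $\psi$ by

$$\int\mathrm E\psi''(z+W)\,\mu(dz)$$

for a nonnegative measure $\mu$. For the first kind of move this is Hoeffding's identity, and $\mu=\mu_l$ is the image under $(y,y')\mapsto y+y'$ of

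$$\mathrm{Cov}\left(I_{\{S_l>y\}},I_{\{S_{2l}-S_l>y'\}}\right)dy\,dy'.$$

This measure is nonnegative by association, and its mass is $\frac12\mathrm{Var}(S_{2l})-\mathrm{Var}(S_l)$. For the second kind it is Taylor's formula, and $\mu=\mu_0$ has density $\mathrm E\left((|S_1|-|z|)_+I_{\{zS_1>0\}}\right)$ and mass $\frac12\mathrm{Var}(S_1)$.

Put $\nu=\mu_0+\sum_{l=1,2,4,\dots}\mu_l/(2l)$. The masses telescope, giving $\nu(\mathbb R)\le1/2$. The measures of all the moves add up to at most $n\nu$.

No move increases the mean of $\psi$. By Jensen's inequality, every $W$ therefore satisfies $\mathrm E\psi(W)\le\mathrm E\psi(S_n)$. By approximation this also holds for $\psi(y)=(|y|-x)_+$, whence

$$\mathrm P(|W|\ge3x/2)\le2T(x).$$

Now take $\psi(0)=\psi'(0)=0$ and $\psi''(y)=x^{-2}I_{[2x,3x]}(|y|)$, so that $T(4x)\le\mathrm E\psi(S_n)$. If $|z|\notin(x/2,5x]$, then $\psi''(z+W)\ne0$ forces $|W|\ge3x/2$. Adding the contributions of all the moves gives

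$$T(4x)\le\frac n{x^2}\left(\nu\{x/2<|z|\le5x\}+T(x)\right).$$

Put $\delta=16^qn/x^2$. If $\delta\le1$, use this inequality at $x/4,\dots,x/4^q$, and finish with $T(x/4^q)\le\delta$. The result is

$$T(x)\le\frac{16qn}{x^2}\,\nu\{4^{-q-1}x<|z|\le2x\}+\delta^{q+1}.$$

If $\delta>1$ the same bound follows from $T(x)\le n/x^2$. Replacing $x$ by $x/8$ proves the lemma. ■

**Theorem 3** *Suppose that (10) holds and let $M_n=n/(\log n)^\beta$.*

*(a) If $\beta>0$, then $\lim_{n\to\infty}\Delta_n(M_n,0)=0$ a.s.*

*(b) If $\beta>4$, then $\lim_{n\to\infty}\sup_{\theta\in\mathbb R}\Delta_n(M_n,\theta)=0$ a.s.*

Proof: We prove both parts together, in 4 steps. Put $\kappa=0$ in case (a) and $\kappa=1$ in case (b).

*Step 1:* Since $\beta>4\kappa$, we can choose an integer $h\ge1$ and $\varepsilon>0$ with $h\varepsilon>2\kappa$ and $(2h+2)\varepsilon<\beta$. Put

$$n_p=2^{\lfloor\varepsilon p\log_2p\rfloor},$$

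so that $n_{p+1}/n_p\asymp p^\varepsilon$ and $\log n_p\asymp p\log p$. Here and below $p$ is large, and the implied constants may depend on $h$ and $\varepsilon$.

To handle the sample sizes $n_p\le n<n_{p+1}$, apply Section 2 to the first $n_{p+1}$ variables with

$$w=n_{p-2h-1},\qquad\lambda=\lambda_p=\sqrt{n_{p-h-1}},\qquad v=v_p=\sqrt{n_{p+1}} .$$

For all these $n$ we have $M_n\le w/8$. Moreover,

$$\frac\lambda{\sqrt w}\asymp\frac{n_p}{\lambda v}\asymp\rho_p:=p^{h\varepsilon/2}.\tag{13}$$

In case (a) we use the single pair $(U,U')$. In case (b) we use the $4w$ pairs obtained by multiplying $U_j$ and $U'_j$ by $\cos j\theta$ or $\sin j\theta$, with $\theta\in2\pi\mathbb Z/w$. These vectors are admissible. The multipliers have period $w$, so the sequence $\xi_b$ is stationary in both cases.

By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $w/8$ is at most twice its maximum on the grid $2\pi\mathbb Z/w$. For $\theta$ in this grid, $\sum_{k\le m}\widetilde\gamma_{k,n}e^{\mathrm ik\theta}$ is a combination of four of the forms $Q_{n,m}/n$, with coefficients of modulus one. Put

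$$G_p=D_\lambda+\lambda\max\left(A_{n_{p+1}}(U),A_{n_{p+1}}(U')\right).$$

By (9), (11) and $w\le\lambda^2$, the quantity in (a) or (b) is at most

$$C\left(\frac{G_p}{n_p}+\Big(\frac{G_p}{n_p}\Big)^2+\frac1n\sum_{b\le\lceil n/w\rceil}(\zeta_b+\mathrm E\zeta_b)\right)+r_n .\tag{14}$$

Since $h\varepsilon>2\kappa$, we have $\log(2Kv/\lambda)=o(\rho_p)$. So Lemma 3, (6), (7) and (13) give

$$\mathrm EG_p=o(n_p),\qquad\mathrm E\xi_1=o(\lambda).$$

By Lemma 1(ii), $\mathrm E\zeta_1/w\le64\eta(\lambda/\sqrt w)\to0$. This disposes of the terms $\mathrm E\zeta_b$ in (14).

Fix an integer $q$ with $qh\varepsilon>1$, so that $\sum_p\rho_p^{-2q}<\infty$. Fix also $\delta>0$.

*Step 2:* The variable $G_p/(13\lambda_p)$ is 1-Lipschitz. Apply Lemma 4 to it at the level $x_p=\delta n_p/(13\lambda_p)$. By (13), $n_{p+1}/x_p^2\asymp\rho_p^{-2}$, so

$$\mathrm P(G_p>\delta n_p)=O\left(a_q(x_p)+\rho_p^{-2q}\right).$$

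Since $x_{p+1}/x_p\to\infty$, the sets defining $a_q(x_p)$ are eventually disjoint. These probabilities are therefore summable, and $G_p/n_p\to0$ a.s.

*Step 3:* Put $\zeta'_b=\min(\xi_b,v_p)^2I_{\{\xi_b>\lambda_p\}}$ and $c_p=\mathrm E\zeta'_1/w$. Applying Lemma 4 to the first block gives

$$c_p\le\frac Cw\int_{\lambda_p/2}^{v_p}x\,\mathrm P(\xi_1>x)\,dx=O\left(\int_{\lambda_p/2}^{v_p}a_q(x)\frac{dx}x+\rho_p^{-2q}\right).$$

The interval $[\lambda_p/2,v_p]$ is contained in $[\sqrt{n_{p-h-2}},\sqrt{n_{p+1}}]$, so these intervals have bounded overlap. By Fubini's theorem, $\int_0^\infty a_q(x)\,dx/x<\infty$. Hence $\sum_pc_p<\infty$.

*Step 4:* There are $v_p^2/w$ blocks, and $v_p>\lambda_p$. Therefore

$$\mathrm P\left(\zeta_b\ne\zeta'_b\text{ for some }b\right)\le\frac{v_p^2}w\,\mathrm P(\xi_1>v_p)\le c_p .$$

The maximal ergodic inequality for the stationary sequence $\zeta'_b$ gives

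$$\mathrm P\Big(\max_J\frac1{Jw}\sum_{b\le J}\zeta'_b>\delta\Big)\le\frac{c_p}\delta .$$

By the Borel-Cantelli lemma, almost surely for all large $p$ and all $n_p\le n<n_{p+1}$,

$$\frac1n\sum_{b\le\lceil n/w\rceil}\zeta_b\le2\delta .$$

As $\delta$ is arbitrary, (14) tends to zero almost surely. ■

These two theorems apply directly to random truncation points, which need not be stopping times or comparable to a deterministic sequence. If $m_n\to\infty$ and $m_n/n\to0$ in probability, then $\mathrm P(m_n>M_n)\to0$ for some deterministic $M_n=o(n)$. Theorem 2 then gives

$$\sum_{k\le m_n}\widehat\gamma_{k,n}\longrightarrow\sum_{k\ge0}\gamma_k\qquad\text{in probability.}$$

Theorem 3 gives almost sure convergence if, almost surely, $m_n\to\infty$ and eventually $m_n\le n/(\log n)^\beta$.

By Abel summation, the same conclusions hold for lag windows, possibly random, that vanish beyond $m_n$, have uniformly bounded total variation and tend to 1 at each fixed lag.

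Part (b) also estimates the whole covariance matrix, since the operator norm of a Toeplitz matrix is bounded by the supremum of its symbol. Take $f=g$, and $m_n$ as in the almost sure statement with $\beta>4$. Then the difference between

$$\left(\widehat\gamma_{|i-j|,n}I_{\{|i-j|\le m_n\}}\right)_{i,j\le n}\qquad\text{and}\qquad\left(\gamma_{|i-j|}\right)_{i,j\le n}$$

tends to zero in operator norm almost surely.

Under association the true covariances are nonnegative, which suggests stopping at the first estimate that is not positive. This is a single-lag version of the rule of Geyer [9]. Take $f=g$, let $l_n\ge1$ be deterministic with $l_n=o(n)$, and put

$$\tau_n=\min\{k\ge l_n:\widehat\gamma_{k,n}\le0\}.$$

**Theorem 4** *Suppose that $f=g$, that (10) holds and that $\sigma_f>0$. Then $\tau_n/n\to0$ in probability. If moreover $l_n\to\infty$, or if $\gamma_k>0$ for every $k$, then*

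$$\widehat\gamma_{0,n}+2\sum_{1\le k<\tau_n}\widehat\gamma_{k,n}\longrightarrow\sigma_f^2\qquad\text{in probability.}$$

Proof: Each $\widehat\gamma_{k,n}$ is consistent by Theorem 2, so either additional assumption gives $\tau_n\to\infty$ in probability. It therefore suffices to prove the first claim.

Fix $\varepsilon>0$ and an integer $J\ge1$. Let $t$ be the reciprocal of an integer, with $(2J+1)t<\min(\varepsilon,1)$, and put $l=\lfloor nt\rfloor$. Let $y_i=f(X_i)-\bar f_n$ for $1\le i\le n$ and $y_i=0$ otherwise, and put $T_i=y_{i+1}+\dots+y_{i+l}$. For $j=2,4,\dots,2J$,

$$\sum_k\Big(1-\frac{|k-jl|}l\Big)_+\widehat\gamma_{k,n}=\frac1{nl}\sum_{i\in\mathbb Z}T_iT_{i+jl}.\tag{15}$$

For large $n$, these $J$ quantities are all nonnegative on $\{\tau_n>\varepsilon n\}$.

Let $W$ be a standard brownian motion, and let $B(u)=W(u)-uW(1)$ on $[0,1]$, with $B=0$ elsewhere. By the invariance principle of Newman, Wright [21], the quantities (15) converge jointly in distribution to $\sigma_f^2V_j(t)$, where

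$$V_j(t)=\frac1t\int_{\mathbb R}\left(B(u+t)-B(u)\right)\left(B(u+jt+t)-B(u+jt)\right)du .$$

Hence $\limsup_n\mathrm P(\tau_n>\varepsilon n)\le\mathrm P\left(V_2(t)\ge0,\dots,V_{2J}(t)\ge0\right)$.

Now let $t\to0$. Replacing $B$ by $W$ and $\mathbb R$ by $[0,1]$ changes $V_j(t)$ by $O_{\mathrm P}(t)$. By scaling, $t^{-1/2}$ times the modified vector has the distribution of

$$\left(\sqrt t\int_0^{1/t}\left(W(u+1)-W(u)\right)\left(W(u+j+1)-W(u+j)\right)du\right)_{j=2,4,\dots,2J}.$$

The Central Limit Theorem for finitely dependent stationary sequences applies to this centered vector. With $\Lambda(x)=(1-|x|)_+$, the limit covariance is

$$\int\left(\Lambda(x-j)+\Lambda(x+j)\right)\Lambda(x-j')\,dx=\tfrac23I_{\{j=j'\}}.$$

So $\limsup_n\mathrm P(\tau_n>\varepsilon n)\le2^{-J}$, and $J$ is arbitrary. ■

When all the covariances are positive one may take $l_n=1$, and the estimator then has no tuning parameter.

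The same proof shows that the range in Theorem 2 is optimal for every sequence with $f=g$ and $\sigma_f>0$. Suppose $M_n\ge\varepsilon n$ along a subsequence. By Abel summation, the quantities (15) are bounded in modulus along it by $2\Delta_n(M_n,0)+o(1)$. Their limits are not zero for small $t$, so $\Delta_n(M_n,0)$ cannot tend to zero in probability.

## 4 Error criteria

We return to uniform marginals and to the estimator $\widehat\Gamma_{n,m}$. For a kernel $H$ on $[0,1]^2$ put

$$\|H\|_*=\left(\int_{[0,1]^2}H(s,t)^2\,ds\,dt\right)^{1/2}+\int_0^1|H(t,t)|\,dt .$$

**Theorem 5** *If $X_n$, $n\ge1$, is strictly stationary, associated, uniform on $[0,1]$ and satisfies (2), and if $M_n=o(n)$, then*

$$\lim_{n\to\infty}\mathrm E\max_{m\le M_n}\|\widehat\Gamma_{n,m}-\Gamma_m\|_*=0 .$$

*Consequently $\|\widehat\Gamma_{n,m_n}-\Gamma\|_*\to0$ in probability, for any random $m_n$ such that $m_n\to\infty$ and $m_n/n\to0$ in probability.*

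Proof: Put $\sigma_s^2=\Gamma(s,s)$, which is positive and finite for almost every $s$, and put

$$U^s_i=\frac{s-I_{[0,s]}(X_i)}{2\sigma_s}.$$

Take $w$ and $N$ as in the proof of Theorem 2, with $\lambda=(nw)^{1/4}$, and apply Section 2 to the pair $(U^s,U^t)$. Define

$$H_n(s)^2=\frac1n\sum_b\ell_b(U^s)^2+\frac w{n^2}A_n(U^s)^2,$$

$$G_n(s,t)=\frac1n\Big(D_\lambda+\lambda\|L_\lambda U^s\|_1+\lambda\|L_\lambda U^t\|_1+\sum_b\mathrm E\zeta_b\Big)+r_n .$$

By (8) and (11),

$$\max_{m\le M_n}|\widehat\Gamma_{n,m}(s,t)-\Gamma_m(s,t)|\le C\sigma_s\sigma_t\left(G_n(s,t)+G_n(t,s)+H_n(s)H_n(t)\right).$$

Since $\ell_b^2\le\zeta_b$ and $\lambda\ell_b\le\zeta_b$, both $\mathrm EG_n(s,t)$ and $\mathrm EH_n(s)^2$ are at most

$$C\left(\frac{\mathrm ED_\lambda}n+\frac{\mathrm E\zeta_1}w+\frac wn\right)+r_n .$$

By Lemma 3 and (7), this is bounded by an absolute constant. As in the proof of Theorem 2, it tends to zero for each fixed $(s,t)$ with $\sigma_s,\sigma_t$ positive and finite. Moreover $G_n(s,t)$ is $14\lambda/n$-Lipschitz, so its variance is at most $C\sqrt{w/n}$. Thus $\mathrm EG_n(s,t)^2$ is also bounded and tends to zero.

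The expectation in the statement is at most $C$ times

$$\left(\int_{[0,1]^2}\sigma_s^2\sigma_t^2\,\mathrm EG_n(s,t)^2\,ds\,dt\right)^{1/2}+\int_0^1\sigma_t^2\left(\mathrm EG_n(t,t)+\mathrm EH_n(t)^2\right)dt ,$$

which tends to zero by (2) and dominated convergence.

Finally, $0\le\Gamma_m(s,t)\le\Gamma(s,t)\le\sigma_s\sigma_t$, so $\|\Gamma_m-\Gamma\|_*\to0$. This gives the last assertion. ■

This calibrates the Cramér-von Mises test under the same condition that ensures the convergence of its statistic. Let $\widehat\alpha_j$ be the eigenvalues of the symmetric finite rank kernel $\widehat\Gamma_{n,m_n}$, and let $N_j$ be independent standard gaussian variables, independent of the data. The variable $\sum_j\widehat\alpha_jN_j^2$ may be represented as the trace of this kernel plus its double Wiener integral. The same representation, with the kernel $\Gamma$, holds for $\int_0^1Z(t)^2dt$.

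By Theorem 5 and the Wiener isometry, the conditional distribution of $\sum_j\widehat\alpha_jN_j^2$ converges in probability to the distribution of $\int_0^1Z(t)^2dt$. That distribution is continuous, and by [17] it is the limit distribution of $\int_0^1Z_n(t)^2dt$. The test that uses the estimated quantiles therefore has the correct asymptotic level under (2).

When a decay rate is available, (12) gives a convergence rate. Fix $s,t$ and suppose that, for some $a>0$,

$$\sum_{k\ge n}\left(\varphi_k(s,s)+\varphi_k(s,t)+\varphi_k(t,s)+\varphi_k(t,t)\right)=O(n^{-a}).$$

The moment inequality of Birkel [3] for bounded associated variables gives $\mathrm E|S_n|^{2+2a}=O(n^{1+a})$, so $\eta(x)=O(x^{-2a})$. Choosing $x=(n/w)^{1/(4a+2)}$ in (12) yields, for $1\le M_n=o(n)$,

$$\mathrm E\max_{m\le M_n}\left|\widehat\Gamma_{n,m}(s,t)-\Gamma_m(s,t)\right|=O\left(\Big(\frac{M_n}n\Big)^{a/(2a+1)}\log\frac n{M_n}\right).$$

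We do not claim that this rate is optimal.

## References

[1] Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. Econometrica 59, 817-858.

[2] Berg, S., Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. Ann. Statist. 51, 2440-2470.

[3] Birkel, T. (1988). Moment bounds for associated sequences. Ann. Probab. 16, 1184-1193.

[4] Bulinski, A., Shashkin, A. (2007). Limit Theorems for Associated Random Fields and Related Systems. World Scientific, Singapore.

[5] de Jong, R. M., Davidson, J. (2000). Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. Econometrica 68, 407-423.

[6] Dekking, F. M., Host, B. (1991). Limit distributions for minimal displacement of branching random walks. Probab. Theory Related Fields 90, 403-426.

[7] Denuit, M., Dhaene, J., Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? Insurance Math. Econom. 28, 305-308.

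[8] Esary, J. D., Proschan, F., Walkup, D. W. (1967). Association of random variables, with applications. Ann. Math. Statist. 38, 1466-1474.

[9] Geyer, C. J. (1992). Practical Markov chain Monte Carlo. Statist. Sci. 7, 473-483.

[10] Henriques, C., Oliveira, P. E. Covariance estimation for associated random variables. Preprint.

[11] Henriques, C., Oliveira, P. E. (2003). Estimation of a two-dimensional distribution function under association. J. Statist. Plann. Inference 113, 137-150.

[12] Henriques, C., Oliveira, P. E. (2006). Convergence rates for the estimation of two-dimensional distribution functions under association and estimation of the covariance of the limit empirical process. J. Nonparametr. Stat. 18, 119-128.

[13] Henriques, C., Oliveira, P. E. (2008). Strong convergence rates for the estimation of a covariance operator for associated samples. Stat. Inference Stoch. Process. 11, 77-91.

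[14] Liu, W., Wu, W. B. (2010). Asymptotics of spectral density estimates. Econometric Theory 26, 1218-1245.

[15] Łochowski, R. M. (2013). On a generalisation of the Hahn-Jordan decomposition for real càdlàg functions. Colloq. Math. 132, 121-138.

[16] Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. Ann. Inst. H. Poincaré Probab. Statist. 36, 547-567.

[17] Morel, B., Suquet, C. (2002). Hilbertian invariance principles for the empirical process under association. Math. Methods Statist. 11, 203-220.

[18] Narayanan, S. (2019). Pairwise independent random walks can be slightly unbounded. Proceedings of APPROX/RANDOM 2019.

[19] Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. Comm. Math. Phys. 74, 119-128.

[20] Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. Inequalities in Statistics and Probability, IMS Lecture Notes - Monograph Series 5, 127-140.

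[21] Newman, C. M., Wright, A. L. (1981). An invariance principle for certain dependent sequences. Ann. Probab. 9, 671-675.

[22] Oliveira, P. E., Suquet, C. (1995). $L^2[0,1]$ weak convergence of the empirical process for dependent variables. Wavelets and Statistics, Lecture Notes in Statistics 103, 331-344.

[23] Peligrad, M., Suresh, R. (1995). Estimation of variance of partial sums of an associated sequence of random variables. Stochastic Process. Appl. 56, 307-319.

[24] Xiao, H., Wu, W. B. (2012). Covariance matrix estimation for stationary time series. Ann. Statist. 40, 466-493.

[25] Yu, H. (1993). A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences. Probab. Theory Related Fields 95, 357-370.
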